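\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[reqno]{amsmath}
\usepackage{amssymb,amsthm}

\def\vv{{\mathcal V}}
\def\ee{{\mathcal E}}
\def\C{{\mathbb C}}
\def\R{{\mathbb R}}
\def\Q{{\mathbb Q}}
\def\T{{\mathbb T}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{statement}[theorem]{Statement}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{A rank argument for Schr\"odinger\\ phase retrieval on finite graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of Jaming's uniqueness theorem for phase retrieval on finite graphs, in a corrected form. Under its intended hypotheses, the conclusion holds if and only if no two of the eigenfunctions have the same modulus, and this condition is not automatic. The proof rests on the fact that a diagonal matrix of rank at most two has at most two non-zero entries. It also identifies all the exceptional initial data.
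\end{abstract}

\section{Introduction}

In phase retrieval, one knows the moduli of some linear measurements of a function and tries to recover that function up to a global phase factor, that is, a constant in $\T=\{z\in\C:|z|=1\}$. In quantum mechanics the question goes back to Pauli, who asked whether the position and momentum densities determine a state. They do not, and one way to gain information is to observe the position density while the state evolves under a Schr\"odinger equation.

On the real line this is enough, as shown by Jaming \cite{Ja14} for the free equation and by Pineau, Ramos and Taylor \cite{PRT} for a large class of potentials. The latter authors also found counterexamples on $\R^d$, $d\geq2$. For finite graphs, the main theorem of \cite{Ja25} is the following (the terms are recalled in Definition \ref{def}).

\begin{statement}[Jaming \cite{Ja25}]\label{stat}
Let $V$ be a real potential on a finite connected graph with $n\geq3$ vertices. If the spectrum of $-\Delta+V$ is totally dissociated and property (S) holds, then every solution of $i\partial_tu=-\Delta u+Vu$ is determined by its modulus up to a global phase factor.
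\end{statement}

This statement needs a correction. As printed in \cite{Ja25}, total dissociation requires all $n^2$ differences $\lambda_j-\lambda_k$ of eigenvalues to be distinct. Since $\lambda_1-\lambda_1=\lambda_2-\lambda_2$, this never happens, and the statement is then true but empty. The intended condition, described there as generic, concerns only the differences with $j\neq k$. {\em With that reading, Statement \ref{stat} is false}, already on the triangle (Example \ref{ex:triangle}). The original proof separates the $n$ terms of frequency $0$ in $|u|^2$, whereas only their sum is observed.

The closest later work is by Jaming and Mayeli \cite[Theorem 1.5]{JM}. They obtain the conclusion under an additional condition (I): the squares of the $n$ eigenfunctions are linearly independent. They use (I) to recover the moduli of the coefficients of the initial datum, and then propagate a phase from one coefficient to the others. As they point out, (I) never holds when $V=0$. For one such case, a tree with five vertices, they prove uniqueness by a separate discussion in three cases \cite[Example 2.7]{JM}. They also note that eigenfunctions with the same modulus obstruct uniqueness; see \cite{BLS} for such eigenfunctions in quantum control.

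Our purpose is to replace these arguments by a single remark on the rank of a matrix. Assuming only the intended hypotheses of Statement \ref{stat}, we prove its conclusion in every case in which it is true:

-- It holds for all initial data if and only if no two of the eigenfunctions have the same modulus (Theorem \ref{main}).

-- In general, it holds for all initial data except certain explicit combinations of two such eigenfunctions (Proposition \ref{exc}).

The expansion of $|u|^2$ from which we start is that of \cite{Ja25}. Encoding a pair of vectors $a,b$ by the matrix $aa^*-bb^*$, of rank at most two, is a standard device in phase retrieval; see \cite{HMW} and \cite[Lemma 9]{BCMN}. Our point is that this matrix is diagonal here, so that the rank bound finishes the proof. No result from these papers is used.

The next section contains the counterexample, the corrected theorem and its proof. The third section describes the exceptional data.

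\section{The Schr\"odinger equation on a finite graph}

Let $\Gamma=(\vv,\ee)$ be a finite connected graph with $n\geq2$ vertices, let $\Delta f(x)=\sum_{y\sim x}\bigl(f(y)-f(x)\bigr)$ and let $V:\vv\to\R$. The operator $H=-\Delta+V$ is real and symmetric. We fix an orthonormal basis $\phi_1,\ldots,\phi_n$ of real eigenfunctions, with eigenvalues $\lambda_1,\ldots,\lambda_n$.

Throughout, $u$ and $v$ are the solutions of $i\partial_tw=Hw$ with initial data $u_0=\sum a_j\phi_j$ and $v_0=\sum b_j\phi_j$. Thus
$$
u(t,x)=\sum_{j=1}^na_je^{-i\lambda_jt}\phi_j(x),
$$
and likewise for $v$. We regard $a,b$ as column vectors and write $e_1,\ldots,e_n$ for the canonical basis of $\C^n$.

\smallskip

The first observation is that the problem depends only on the matrix $D=aa^*-bb^*$, with entries $D_{jk}=a_j\overline{a_k}-b_j\overline{b_k}$. Indeed,
\begin{equation}\label{eq:exp}
|u|^2-|v|^2=\sum_{j,k=1}^nD_{jk}\,\phi_j\phi_k\,e^{-i(\lambda_j-\lambda_k)t}.
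\end{equation}
Moreover, $D=0$ exactly when $v_0\in\T u_0$: if $aa^*=bb^*$, the ranges give $\C a=\C b$ and the traces give $\|a\|=\|b\|$.

Recall that exponentials with distinct frequencies are linearly independent: to isolate $c_\mu$ in a finite sum $\sum_\nu c_\nu e^{-i\nu t}$, apply $\prod_{\nu\neq\mu}(i\partial_t-\nu)$. This explains the two hypotheses of \cite{Ja25}, the first of which is called $B_2$ in \cite{JM}.

\begin{definition}\label{def}
The spectrum of $H$ is {\em totally dissociated} if, for $j\neq k$, the equality $\lambda_j-\lambda_k=\lambda_{j'}-\lambda_{k'}$ forces $(j',k')=(j,k)$. In particular, the eigenvalues are simple.

{\em Property (S)} holds if none of the products $\phi_j\phi_k$ vanishes identically on $\vv$.
\end{definition}

The second observation is that these hypotheses allow two eigenfunctions to have the same modulus.

\begin{example}\label{ex:triangle}
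Let $\Gamma$ be the triangle and $V=(1,1,0)$, so that
$$
H=\begin{pmatrix}3&-1&-1\\-1&3&-1\\-1&-1&2\end{pmatrix}.
$$
The vectors
$$
(1,1,\sqrt2),\qquad(1,1,-\sqrt2),\qquad(1,-1,0)
$$
are eigenfunctions, with eigenvalues $2-\sqrt2$, $2+\sqrt2$ and $4$. The positive differences $2-\sqrt2$, $2\sqrt2$ and $2+\sqrt2$ are distinct, so the spectrum is totally dissociated. No eigenfunction vanishes at the first vertex, so (S) holds. Yet the first two vectors are orthogonal, and the solutions starting from them both have modulus $(1,1,\sqrt2)$ at all times.
\end{example}

This turns out to be the only obstruction.

\begin{theorem}\label{main}
Suppose that the spectrum of $H$ is totally dissociated and that (S) holds. Then the following are equivalent:

(i) whenever $|u|=|v|$ on $\R\times\vv$, we have $v_0\in\T u_0$;

(ii) the functions $|\phi_1|,\ldots,|\phi_n|$ are pairwise distinct.
\end{theorem}

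\begin{proof}
Let $|u|=|v|$. For $j\neq k$, the frequency $\lambda_j-\lambda_k$ occurs only once in \eqref{eq:exp}, so $D_{jk}\phi_j\phi_k=0$, and $D_{jk}=0$ by (S). Thus $D=aa^*-bb^*$ is diagonal. As its rank is at most two, all its entries vanish except possibly two, $D_{pp}$ and $D_{qq}$ with $p\neq q$. Now \eqref{eq:exp} reads $D_{pp}\phi_p^2+D_{qq}\phi_q^2=0$, and summing over $\vv$ gives $D_{qq}=-D_{pp}$. With $\delta=D_{pp}$, we have obtained
\begin{equation}\label{eq:key}
D=\delta\,(e_pe_p^*-e_qe_q^*),\qquad\delta\,(\phi_p^2-\phi_q^2)=0.
\end{equation}
Under (ii), this forces $D=0$, that is, $v_0\in\T u_0$.

Conversely, if $|\phi_p|=|\phi_q|$ with $p\neq q$, then $u_0=\phi_p$ and $v_0=\phi_q$ contradict (i).
\end{proof}

The proof does not use connectedness, and it is unchanged if $|u|=|v|$ is only known for $t$ in a non-empty open interval. Since linearly independent functions are distinct, condition (I) implies (ii), and we recover \cite[Theorem 1.5]{JM}.

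Condition (ii) is strictly weaker than (I). On the triangle with $V=(2,2,0)$, the vectors $(1,1,2)$, $(1,1,-1)$ and $(1,-1,0)$ are eigenfunctions with eigenvalues $1$, $4$ and $5$. The hypotheses of the theorem and (ii) hold. However, the three squares are linearly dependent, since each takes the same value at the first two vertices.

\section{Eigenfunctions with the same modulus}

We derived \eqref{eq:key} without assuming (ii). It therefore also tells us exactly for which initial data the conclusion of Statement \ref{stat} fails. For the graph with two vertices, this description is in \cite[Example 2.5]{JM}.

\begin{proposition}\label{exc}
Suppose that the spectrum of $H$ is totally dissociated and that (S) holds. Then $|u|=|v|$ and $v_0\notin\T u_0$ if and only if
$$
u_0=\alpha\phi_p+\beta\phi_q,\qquad v_0=c\,\bigl(\overline\beta\phi_p+\overline\alpha\phi_q\bigr)
$$
for some $p\neq q$ with $|\phi_p|=|\phi_q|$, some $\alpha,\beta\in\C$ with $|\alpha|\neq|\beta|$ and some $c\in\T$.

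In particular, every $u_0$ with at least three non-zero coefficients $a_j$ is determined by $|u|$ up to a global phase factor.
\end{proposition}

\begin{proof}
For such a pair,
$$
D=(|\alpha|^2-|\beta|^2)(e_pe_p^*-e_qe_q^*)\neq0,
$$
so $v_0\notin\T u_0$, while \eqref{eq:exp} gives $|u|=|v|$.

Conversely, let $|u|=|v|$ and $v_0\notin\T u_0$. Then \eqref{eq:key} holds with $\delta\neq0$, so $|\phi_p|=|\phi_q|$. The range of $D$ is the plane $\mathrm{span}(e_p,e_q)$ and is contained in $\mathrm{span}(a,b)$, so these two spaces coincide. Hence $a$ and $b$ are supported in $\{p,q\}$. Keeping only these two coordinates and writing $a=(\alpha,\beta)^t$, we get
$$
bb^*=aa^*-D=\begin{pmatrix}|\alpha|^2-\delta&\alpha\overline\beta\\ \overline\alpha\beta&|\beta|^2+\delta\end{pmatrix}.
$$
This matrix is singular and its determinant is $\delta(|\alpha|^2-|\beta|^2-\delta)$, so $|\alpha|^2-|\beta|^2=\delta\neq0$. It follows that $bb^*=zz^*$ with $z=(\overline\beta,\overline\alpha)^t$, and thus $b\in\T z$.
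\end{proof}

Exceptional data exist even without a potential.

\begin{example}
Take the path $x_1\sim x_2\sim x_3$, attach a leaf $y_m$ to each $x_m$, and let $V=0$. On the path alone, $-\Delta$ has eigenfunctions $f=(1,1,1)$, $(1,0,-1)$, $(1,-2,1)$ with eigenvalues $\mu=0,1,3$. Put $\phi(y_m)=f_m$ and $\phi(x_m)=(1-\lambda)f_m$. The equation $-\Delta\phi=\lambda\phi$ always holds at the leaves, and it holds at the other vertices when $\lambda^2-(\mu+2)\lambda+\mu=0$. The six eigenvalues are therefore
$$
0,\quad2,\quad\frac{3\pm\sqrt5}2,\quad\frac{5\pm\sqrt{13}}2.
$$
Up to sign, their fifteen differences are
\begin{gather*}
2,\quad\sqrt5,\quad\sqrt{13},\quad\frac{3\pm\sqrt5}2,\quad\frac{-1\pm\sqrt5}2,\\
\frac{5\pm\sqrt{13}}2,\quad\frac{1\pm\sqrt{13}}2,\quad\frac{2\pm\sqrt5\pm\sqrt{13}}2.
\end{gather*}
No two of them are equal or opposite, because $1,\sqrt5,\sqrt{13}$ are linearly independent over $\Q$. Thus the spectrum is totally dissociated. Each of the six eigenfunctions equals $1$ at $y_1$, so (S) holds. Nevertheless, those with $\lambda=0$ and $\lambda=2$ both have modulus $1$ everywhere. The constant initial datum is therefore not determined by the modulus of its solution.
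\end{example}

Finally, property (S) is itself necessary, as observed in \cite{Ja25,JM}: if $\phi_p\phi_q=0$, the solutions starting from $\phi_p+\phi_q$ and $\phi_p-\phi_q$ have the same modulus. Combining this with Theorem \ref{main} and the equality case of the Cauchy--Schwarz inequality, we obtain a single criterion. When the spectrum is totally dissociated, $|u|$ determines every $u_0$ up to a global phase factor if and only if
$$
0<\sum_{x\in\vv}|\phi_j(x)\phi_k(x)|<1\qquad\mbox{for all }j\neq k.
$$

\begin{thebibliography}{9}

\bibitem{BCMN}
A.~S. Bandeira, J.~Cahill, D.~G. Mixon and A.~A. Nelson,
{\em Saving phase: injectivity and stability for phase retrieval.}
Appl. Comput. Harmon. Anal. {\bf 37} (2014), 106--125.

\bibitem{BLS}
U.~Boscain, K.~Le Balc'h and M.~Sigalotti,
{\em Schr\"odinger eigenfunctions sharing the same modulus and applications to the control of quantum systems.}
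arXiv:2403.08341 (2024).

\bibitem{HMW}
T.~Heinosaari, L.~Mazzarella and M.~M. Wolf,
{\em Quantum tomography under prior information.}
Comm. Math. Phys. {\bf 318} (2013), 355--374.

\bibitem{Ja14}
Ph.~Jaming,
{\em Uniqueness results in an extension of Pauli's phase retrieval problem.}
Appl. Comput. Harmon. Anal. {\bf 37} (2014), 413--441.

\bibitem{Ja25}
Ph.~Jaming,
{\em Phase retrieval for solutions of the Schr\"odinger equations.}
arXiv:2503.22447 (2025).

\bibitem{JM}
Ph.~Jaming and A.~Mayeli,
{\em Dynamical phase retrieval for Schr\"odinger evolution on finite graphs.}
arXiv:2607.26705 (2026).

\bibitem{PRT}
B.~Pineau, J.~P.~G. Ramos and M.~A. Taylor,
{\em Phase retrieval for Schr\"odinger evolutions.}
arXiv:2609.30511 (2026).

\end{thebibliography}

\end{document}
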